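# When Is Discretization Unavoidable? A Dichotomy for Extensive-Form Games with Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard way to solve an extensive-form game with continuous actions is to lay a grid over the actions. Accuracy $\epsilon$ then costs a power of $1/\epsilon$. We determine when this cost is inherent, for two-player games with polynomial payoffs on a fixed tree. The answer is governed by the order in which the players learn the real-valued moves. Suppose that the real numbers known to both players are learned by both in the same order, and before any private ones. Then an $\epsilon$-Nash equilibrium can be computed in time polynomial in $\log(1/\epsilon)$, even in general-sum games. For every other order there are zero-sum games with quadratic payoffs for which approximating the value is EXP-complete, the exact value is undecidable, and every piecewise algebraic $\epsilon$-equilibrium has size at least a power of $1/\epsilon$. Thus the uniform grid can either be improved exponentially or is optimal up to a polynomial.

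### Categories and Subject Descriptors

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems; F.2 [**Analysis of Algorithms and Problem Complexity**]

### General Terms

Algorithms; Theory; Economics

### Keywords

Extensive-form games; continuous action spaces; discretization; equilibrium finding; computational complexity

## 1. INTRODUCTION

Bids, bets, transmission powers, and private valuations are naturally real numbers. Sequential games that involve them lie outside the reach of the sequence-form linear program, which solves finite zero-sum games in polynomial time [23]. The usual remedy is to discretize. Kroer and Sandholm [13] proved solution-quality bounds for this approach. They also showed that, with Lipschitz errors and uniform chance moves, a uniform grid minimizes their bound.

That result identifies the best grid for one error bound. It does not say whether a grid is the right tool. A grid needs exponentially more work for each additional digit of accuracy. In contrast, a one-shot zero-sum polynomial game on the unit square can be solved by a semidefinite program [21]. Since both finite sequential games and continuous one-shot games are tractable, one may hope for a comparable method that handles the two features together.

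We characterize when such a method exists. For each player, list the real-valued moves in the order in which that player learns them. We call the game *aligned* if the lists have a common prefix and are disjoint after it. Finite moves are unrestricted. For aligned polynomial games on a fixed tree, we compute an $\epsilon$-Nash equilibrium in time polynomial in $\log(1/\epsilon)$. We then show that *every* other two-player arrangement admits games that are EXP-complete to approximate and undecidable to solve exactly. Two real variables and quadratic payoffs suffice. Each such arrangement also admits a single game in which no adaptive grid, randomized action mapping, or piecewise algebraic representation is more than polynomially smaller than the uniform grid. None of these statements rests on a complexity assumption.

Two strands of research are close to ours. The first concerns algorithms for continuous games. It includes abstraction with bounds [13, 14], double-oracle methods [1], and, recently, learned Gaussian mixtures [15]. These do not give running times polynomial in $\log(1/\epsilon)$ for sequential games. One-shot polynomial games reduce to finitely many moments [7, 21, 22], and we use that idea for private moves. For public moves we use counterfactual values, as in subgame decomposition [5], and set-valued integrals [2]. High-precision algorithms are also known for semialgebraic volumes [16] and for certain multistage stochastic linear programs [11].

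The second strand concerns the hardness of succinctly described games [8, 9]. There, an arbitrary program computes the payoffs. Our games have a fixed tree, and the input consists of a fixed number of coefficients of quadratics. We bridge the two settings using the theorem of Feige and Kilian [8] and periodic constraint systems in the spirit of Orlin [20]. Our size bound uses a Cantor construction, as does Gross's example of a one-shot rational game [12]. To our knowledge, neither side of the classification was previously known.

## 2. EXTENSIVE-FORM GAMES

As in [13], a game is a finite tree with real parameters, each of which a player sees exactly or not at all. We describe it one variable at a time, as in the projective games of Myerson and Reny [18].

### 2.1 Continuous action spaces

A game has players $1,\dots,n$ and nature, and follows a finite *schedule* of events. In a *move*, a player or nature sets a new variable, which it is said to *own*. A variable is either *finite* or *real*, and real variables range over $[0,1]$. In a *disclosure*, one player is shown an earlier variable. Players know their own moves and forget nothing.

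For each assignment of the finite variables, the payoffs are polynomials in the real variables. So are nature's conditional probabilities and densities. The *shape* of a game is its schedule together with a bound on the degrees. The shape is always fixed, and the input consists of the rational coefficients.

The *pattern* of a game is its schedule with all finite variables deleted. Let $L_i$ list the real variables that Player $i$ comes to know, in the order in which she learns them.

DEFINITION 1. *A pattern is* aligned *if there is a list $P$ such that each $L_i$ consists of $P$ followed by a list $L_i'$, and the lists $L_i'$ are pairwise disjoint. A two-player pattern that is not aligned is* crossed.

### 2.2 Equilibrium notions

Strategies are Borel behavioral strategies. A profile is an *$\epsilon$-Nash equilibrium* if no unilateral deviation gains more than $\epsilon$.

A function is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients. Its *size* is the length of this formula, with polynomials written densely. A strategy is semialgebraic if each move is a semialgebraic function of the player's information and a fresh uniform random number. This includes rational tables on any grid, with deterministic or piecewise rational randomized mappings of off-grid actions.

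### 2.3 Uniform discretization

We may assume that nature's moves are independent and uniform. To arrange this, multiply the payoffs by nature's likelihood ratios with respect to the uniform distribution. Payoffs remain polynomial, and the expected payoffs of every profile are unchanged. This is Witsenhausen's static reduction [25].

Cut $[0,1]$ into $N$ equal cells. A *grid strategy* plays only midpoints and depends on real variables only through their cells. Let $\Gamma_N$ be the resulting finite game, with payoffs evaluated at midpoints. The following is the guarantee of [13] in our setting.

PROPOSITION 1. *If payoffs are $K$-Lipschitz in the maximum norm, every Nash equilibrium of $\Gamma_N$ is a $K/N$-Nash equilibrium of the full game.*

PROOF. Against grid strategies, any deviation can be imitated in $\Gamma_N$. The player replaces each observed cell of nature by a uniform point of that cell, runs the deviation, and rounds its outputs while remembering them. The joint law of the cells and finite variables is unchanged. Passing to midpoints changes both the deviation payoff and the equilibrium payoff by at most $K/(2N)$. □

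Two-player zero-sum games therefore have a value. By [23], it can be approximated within $\epsilon$ in time polynomial in the input length and $K/\epsilon$.

### 2.4 Semialgebraic computation

In a fixed number of variables, quantifier elimination over the reals takes polynomial time. So does computing a cylindrical decomposition, with formulas for its cells, on which given polynomials have constant signs [3, 6]. Hence any fixed number of sums, products, compositions, and suprema of bounded semialgebraic functions can be formed in polynomial time.

We can also *select* a point from each nonempty fiber of a bounded semialgebraic set. On the line, take the midpoint of the leftmost component, which is defined by a fixed first-order formula. In higher dimensions, select one coordinate at a time.

Integrals of semialgebraic functions need not be semialgebraic. We use the following substitute, proved in Section 5.4.

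LEMMA 2. *Fix $d$. Given a semialgebraic $g:X\times[0,1]\to[-1,1]$ with $X\subseteq\mathbb R^d$, one can compute a semialgebraic $G$ with $|G(x)-\int_0^1g(x,t)\,dt|\le\delta$ on $X$, in time polynomial in the size of $g$ and $\log(1/\delta)$.*

## 3. OVERVIEW OF OUR RESULTS

THEOREM 3.

**A.** *For every shape with an aligned pattern, a semialgebraic $\epsilon$-Nash equilibrium, and its payoffs to within $\epsilon$, can be computed in time polynomial in the input length and $\log(1/\epsilon)$. This holds for general-sum games with any number of players.*

**B.** *For every crossed pattern there is a zero-sum shape with that pattern for which the following hold, already with quadratic payoffs and uniform nature.*

1. *Given a game and $\epsilon$ in binary, distinguishing value $0$ from value at least $\epsilon$ is EXP-complete.*
2. *It is undecidable whether the value is $0$.*
3. *There are a single game and a constant $c>0$ such that, for all small $\epsilon$, every semialgebraic $\epsilon$-Nash equilibrium has size at least $\epsilon^{-c}$.*

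In an aligned game, finitely many numbers summarize everything that matters about the rest of the play. We construct families of strategies, with a fixed number of parameters, that realize these summaries to exponential accuracy. In a crossed game, one player can be made to commit to an entire function, and the other can test it at related points. Such tests can enforce an arbitrary computation.

## 4. LOWER BOUNDS FOR CROSSED GAMES

### 4.1 Encoding functional inequalities

LEMMA 4. *After possibly renaming the players, every crossed pattern has real variables $x,y$ such that $y$ is in both lists, $x$ precedes $y$ in $L_1$, $x$ does not precede $y$ in $L_2$, and Player 2 does not own $x$.*

PROOF. Delete the longest common prefix. The remainders $L_1',L_2'$ share a variable. Let $y$ be the first shared variable in $L_2'$. If $y$ is not first in $L_1'$, let $x$ be the first variable of $L_1'$. Otherwise $y$ is not first in $L_2'$, so let $x$ be the first variable of $L_2'$ and exchange the players. This gives the first three properties.

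Suppose Player 2 owns $x$. Then $y$ precedes $x$ in $L_2$, so $y$ is set before $x$. Player 1 learns $x$ before $y$, so she does not own $y$. Exchanging both the players and the two variables gives all four properties. □

DEFINITION 2. *An* affine system *of order $m$ has unknown functions $f_1,\dots,f_m:[0,1]\to\mathbb R$ and constraints*
$$E_i(f,x)=\sum_{l=1}^m c_{il}\,f_{j(i,l)}(\phi_{il}(x))-b_i\le0\qquad(i\in[m],\ x\in[0,1]).$$
*The data are rational, $|c_{il}|\le1$, and each $\phi_{il}$ is an affine map of $[0,1]$ into itself. We call $f$* $\gamma$-feasible *if $E_i(f,x)\le\gamma$ for all $i,x$. A* smooth solution *is a $0$-feasible $f$ with $f_j(0)=f_j'(0)=0$ and each $f_j'$ $1$-Lipschitz.*

This format allows equations, constraints on subintervals or at single points, and, after rescaling, larger coefficients. Smaller systems are padded with zeros.

PROPOSITION 5. *Fix a crossed pattern and $m$. There are a zero-sum shape with this pattern, a constant $c_m>0$, and a polynomial-time map from affine systems of order $m$ to games of this shape, with quadratic payoffs and uniform nature, such that:*

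1. *The value to Player 1 is nonnegative, and is zero if the system has a smooth solution.*
2. *Each strategy $\tau$ of Player 2 determines functions $f^\tau$. If $\gamma\in(0,1]$ and Player 1 cannot earn $c_m\gamma^4$ against $\tau$, then $f^\tau$ is $\gamma$-feasible.*
3. *If $\tau$ is semialgebraic, each $f_j^\tau$ is the integral, over a cube of fixed dimension, of a bounded semialgebraic function of size polynomial in that of $\tau$.*

PROOF. Take $x,y$ from Lemma 4. Payoffs will not depend on any other real variable. Every strategy that we construct ignores the other real variables and sets those it owns to zero. No finite move of a player is disclosed to the opponent.

Immediately after learning $x$, Player 1 chooses a *test*. She may also *pass*, which pays zero, so the value is nonnegative. We abbreviate $\phi=\phi_{il}(x)$ and $j=j(i,l)$.

*Case I: Player 1 owns $y$.* The tests are $i\in[m]$. After the test is chosen, and before $y$ is set, nature shows Player 1 a uniform $l\in[m]$. Immediately after learning $y$, Player 2 chooses $a,a'\in\{-1,1\}^m$. Player 1 receives
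$$m\Big(c_{il}\big(a_j+a_j'(\phi-y)\big)-(\phi-y)^2\Big)-b_i .$$

Given a smooth solution, Player 2 draws $a_j$ and $a_j'$ with means $f_j(y)$ and $f_j'(y)$. We have
$$|f_j(\phi)-f_j(y)-f_j'(y)(\phi-y)|\le(\phi-y)^2/2 .$$
So whatever $y$ is chosen, the expected payoff given $x$ and $i$ is at most $E_i(f,x)\le0$.

For an arbitrary $\tau$, let $f_j^\tau(t)$ be the mean of $a_j$ when Player 1 plays $y=t$. It does not depend on $x$, $i$, or $l$, since Player 2 has not seen them. Suppose $E_i(f^\tau,x_0)>\gamma$. When $|x-x_0|\le\gamma/(4m)$, let Player 1 choose test $i$ and play $y=\phi_{il}(x_0)$. Otherwise she passes. When she tests, she earns at least $\gamma-2m|x-x_0|\ge\gamma/2$. If nature owns $x$, she tests with probability at least $\gamma/(4m)$. If she owns $x$, she sets $x=x_0$. Either way she earns at least $\gamma^2/(8m)$.

*Case II: nature or Player 2 owns $y$.* Immediately after learning $y$, Player 2 chooses $a\in\{-1,1\}^m$. At the end of the game Player 1, who now knows $y$, chooses $e\in\{0,1\}^m$. There are $m+2$ tests, with payoffs
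$$\begin{aligned}
i\in[m]:\quad&\textstyle\sum_l\big((1+c_{il}a_j)\,e_l\,(\phi-y)-\phi^2/2\big)-b_i,\\
\text{high}:\quad&e_1(x-y)-x^2/2,\\
\text{low}:\quad&1/6-(1-y)^2/2 .
\end{aligned}$$
Since $1+c_{il}a_j\ge0$, the best choice of $e$ replaces $e_l(\phi-y)$ by $(\phi-y)_+$, and likewise in the high test.

Whenever one player uses a strategy that we construct, $(y,a)$ is independent of $x$ and the test. This is because Player 1 has not seen $y$ when she tests, and Player 2 has not seen $x$ when he chooses $a$. Put
$$f_j^\tau(t)=\mathbb E[a_j(t-y)_+],\qquad \Delta(t)=\mathbb E(t-y)_+-t^2/2 .$$
These functions are $1$-Lipschitz. Given $x$, the three kinds of test are worth
$$E_i(f^\tau,x)+\sum_l\Delta(\phi_{il}(x)),\qquad\Delta(x),\qquad-\int_0^1\Delta .\tag{1}$$

Given a smooth solution $f$, Player 2 makes $y$ uniform if he owns it, and draws $a_j$ with mean $f_j''(y)$. Then $\Delta=0$, and $f^\tau=f$ by Taylor's formula. No test is profitable.

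For an arbitrary $\tau$, let $\rho$ be the maximum of zero and the quantities in (1), over all $x$. The function $h=\rho-\Delta$ is nonnegative and $1$-Lipschitz, and its integral is at most $2\rho$. Such a function has integral at least $\min(1,\max h)^2/2$. If $\rho<1/4$, it follows that $\Delta\ge-2\sqrt\rho$. Then $E_i(f^\tau,x_0)>\gamma$ implies $\gamma\le\rho+2m\sqrt\rho\le3m\sqrt\rho$.

Thus $\rho\ge\rho_0:=\gamma^2/(9m^2)$, which also holds if $\rho\ge1/4$. The quantities in (1) are $2m$-Lipschitz in $x$. By using the best test within distance $\rho_0/(4m)$ of the best $x$, and passing elsewhere, Player 1 earns at least $\rho_0^2/(8m)$.

In both cases $f_j^\tau$ is an expectation over nature's variables and Player 2's random numbers. The integrand is obtained by composing a fixed number of his decision rules. This proves the third claim. □

We now construct three affine systems. Taking $m$ to be the largest of their orders gives one shape for all of Theorem 3B.

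### 4.2 Approximating the value

PROOF OF THEOREM 3B(1). Membership in EXP follows from Proposition 1. For hardness we use the following theorem of Feige and Kilian [8]. Every language in EXP has a probabilistic polynomial-time referee who, on input $w$, exchanges polynomially many private messages with two debaters who have perfect recall. If $w$ is in the language, the first debater can force acceptance with probability at least $2/3$. Otherwise the second can force rejection with probability at least $2/3$.

*Step 1: a linear system that tolerates small errors.* Write the debate in sequence form [23]. The unknowns, all in $[0,1]$, are a realization plan $p$ of the first debater and a value $v(I)$ for each information set of the second. Let $\operatorname{par}I$ be the sequence leading to $I$. Let $A(s,s')$ be the total chance probability of the accepting leaves with sequences $s,s'$, and put
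$$G(s')=\sum_sA(s,s')p(s)+\sum_{I:\operatorname{par}I=s'}v(I).$$
For the first debater, require $p(\emptyset)=1$ and $\sum_ap(Ia)=p(\operatorname{par}I)$. For the second, require $v(I)\le G(Ia)$ for all $I,a$, and $G(\emptyset)\ge1/2$.

After padding, with $z_0=p(\emptyset)$, the system has the form
$$z\in[0,1]^N,\qquad z_0=1,\qquad\sum_{j<N}\alpha(i,j)z_j\le0\quad(i<N).\tag{2}$$
Here $N=2^{\mathrm{poly}(|w|)}$ is a power of two. The $\alpha(i,j)\in[-1,1]$ are multiples of $1/N$, computable in polynomial space by enumerating the referee's coins.

If $w$ is in the language, (2) is feasible. Conversely, suppose its rows hold within $\gamma$. Playing actions in proportion to $p$ gives a true realization plan within $N\gamma$ of $p$ in each coordinate, because the error grows by at most $\gamma$ per level. For this plan, the inequalities involving $G$ hold within $\gamma+N^2\gamma$. Summing them along any pure strategy of the second debater gives acceptance probability at least $1/2-2N^3\gamma$. So if $w$ is outside the language, $\gamma\ge1/(12N^3)$.

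Write $2N\alpha(i,j)$ as a sum of $2N$ signs $e(i,j+Nl)$, $0\le l<2N$, and put $N'=2N^2$. Row $i$, multiplied by $2N$, becomes
$$\sum_{J<N'}e(i,J)\,z_{J\bmod N}\le0 .\tag{3}$$

*Step 2: a fixed number of arrays.* Regard $w$ as an integer. Polynomial space can be simulated by exponentially bounded counters [10]. So a fixed deterministic machine with $k\ge3$ counters, started at $(J,i,w,0,\dots,0)$, outputs $e(i,J)$. Its counters and running time stay below a power of two $M=2^{\mathrm{poly}(|w|)}$, with $M>N'$. Encode the counters as the base-$M$ digits of an integer $u\in[0,D)$, where $D=M^k$.

We use unknown real arrays indexed by the integers in $[-D,2D]$. Each constraint is a linear inequality in a fixed number of shifted entries $F(u+d)$, imposed for all $u$ in an interval.

A constraint can be made conditional on digit $r$ of $u$ lying in an interval. Introduce an array $\chi$, set it equal to the indicator of this condition on $[0,M^{r+1})$ using three constant pieces, and require $\chi(u+M^{r+1})=\chi(u)$ on $[0,D)$. The conditional form of $E(u)\le0$ is then $E(u)\le4M(1-\chi(u))$.

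We impose three groups of constraints.

* For each machine state $q$ there is an array $V_q$. For $u\in[0,D)$, a halting state requires $V_q(u)$ to equal its output. A transition from $q$ to $q'$ requires $V_q(u)=V_{q'}(u+d)$, conditional on its counter test, where $d\in\{0,\pm M^r\}$ is its effect on the counters.
* An array $Z$ satisfies $Z(0)=1$. For $u\in[0,D)$ it satisfies $0\le Z(u)\le1$ and $Z(u+N)=Z(u)$.
* For $u=J+Mi\in[0,NM)$ with $0\le J<M$, an array $S$ satisfies $S(u)=0$ if $J=0$, and $S(u)\le0$ if $J=N'$. If $J<N'$, it satisfies the two inequalities
$$S(u+1)-S(u)\ge\max\{-Z(u),\ Z(u)+V_{\rm start}(u+M^2w)-1\}.$$

For $z\in[0,1]$ and $e=\pm1$, we have $\max\{-z,z+e-1\}=ez$. A solution of (2) therefore gives a solution of these constraints, bounded by $M$. Take $Z(u)=z_{u\bmod N}$. Let $S$ hold the partial sums of (3), and be zero elsewhere. Let $V_q(u)$ be the output of the run from $(q,u)$, or zero if that run does not halt or is ever outside $[0,D)$.

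Conversely, suppose arbitrary real arrays satisfy the constraints within $\gamma$. Each $\chi$ is correct on $[0,D)$ within $O(D\gamma)$, so the conditional constraints hold within $O(MD\gamma)$. Following a run shows that the relevant entries of $V_{\rm start}$ are correct within $O(M^2D\gamma)$. On $[0,D)$, the array $Z$ is within $O(D\gamma)$ of the periodic extension of some $z\in[0,1]^N$ with $z_0=1$. Summing over $J$ shows that (3) holds within $O(M^3D\gamma)$. If $w$ is outside the language, this forces $\gamma\ge D^{-O(1)}$.

*Step 3: smoothing.* Give every array $F$ an extra entry $F(-D-1)=0$. Extend it to real arguments by
$$F(u+s)=(1-\psi(s))F(u)+\psi(s)F(u+1),\qquad\psi(s)=3s^2-2s^3,$$
for integer $u$ and $s\in[0,1]$. A constraint at $u+s$ is a convex combination of the same constraint at $u$ and $u+1$. So the constraints remain valid when $u$ ranges over real intervals.

Map $[-D-1,2D]$ affinely onto $[0,1]$, and multiply the arrays and constant terms by $1/(12M(3D+1)^2)$. Since $\psi'(0)=\psi'(1)=0$ and $|\psi''|\le6$, the solution above becomes a smooth solution. Dividing each constraint by $4M$ gives an affine system whose order does not depend on $w$.

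If $w$ is outside the language, sampling at the grid points shows that no $f$ is $\gamma$-feasible, for an explicit $\gamma=D^{-O(1)}$. All numbers have polynomially many bits. Proposition 5 now gives a game with value $0$ if $w$ is in the language, and value at least $c_m\gamma^4$ otherwise. □

### 4.3 The exact value

PROOF OF THEOREM 3B(2). Fix a two-counter machine for which halting from counters $(a,0)$ is undecidable, and which clears its counters before halting [17]. Encode counters $(a,b)$ by $2^a3^b$.

We generate finitely many sets of positive integers from *facts* $v\in P$ and *rules*
$$v\in P\cap Q\ \Longrightarrow\ \lambda v\in R,\qquad\lambda\in\{1,2,3,\tfrac12,\tfrac13\}.$$
Four auxiliary sets hold the codes in which a given counter is zero, or is nonzero. Each is generated from one fact by multiplications. There is also one set for each machine state and one rule for each transition. In that rule, $Q$ is the auxiliary set expressing the counter test, or $Q=P$ if there is no test. Add the fact $2^a\in\mathrm{Start}$. The machine halts exactly when $1\in\mathrm{Halt}$ is derivable.

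The affine system has one function for each set. It requires $f_P(1/v)\le0$ for each fact, $f_{\rm Halt}(1)\ge1/200$, and, for each rule,
$$f_R(t/\lambda)\le3^8\big(f_P(t)+f_Q(t)\big)\qquad(0\le t\le\min(1,\lambda)).\tag{4}$$

Suppose the machine halts. Following the finite derivation shows that every $\gamma$-feasible $f$ has $f_{\rm Halt}(1)\le C\gamma$, with $C$ independent of $f$. Thus $\gamma$ is bounded away from zero, and the game of Proposition 5 has positive value.

Suppose it does not halt. For the generated sets, define
$$d_P(v)=\min\{\tfrac12,\operatorname{dist}(v,P)\},\quad g_P=1-(1-4d_P^2)^3,\quad f_P(t)=\frac{t^5g_P(1/t)}{200},$$
with $f_P(0)=0$. The function $g_P$ is $C^2$, with $|g_P|\le1$, $|g_P'|\le12$, and $|g_P''|\le24$. Since $200f_P''=20t^3g_P-8t^2g_P'+tg_P''$, we have $|f_P''|\le1$. Also $f_P'(0)=0$. The constraints for the facts and for Halt hold.

For a rule we have $d_R(\lambda v)\le3\max\{d_P(v),d_Q(v)\}$. This is trivial if the maximum is $1/2$. Otherwise the integer nearest to $v$ lies in $P\cap Q$, so $\lambda$ times that integer lies in $R$. Since $4d_P^2\le g_P\le12d_P^2$, we obtain $g_R(\lambda v)\le27(g_P(v)+g_Q(v))$. Together with $\lambda^{-5}\le3^5$, this gives (4). So $f$ is a smooth solution, and the value is zero. □

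### 4.4 The size of equilibria

PROOF OF THEOREM 3B(3). Choose $\beta$ supported on $[1/3,2/3]$, with $\beta'$ $1$-Lipschitz and $\kappa=\beta(1/2)>0$ rational. Take the game of the system
$$f(x/3)=f(x)/9,\qquad f((2+x)/3)=f(x)/9,\qquad f(1/2)=\kappa .$$
Let $\mathcal G_k$ be the set of $k$-fold compositions of the maps $x/3$ and $(2+x)/3$. The sum of the bumps $9^{-k}\beta\circ g^{-1}$, over $k\ge0$ and $g\in\mathcal G_k$, is a smooth solution, because their supports are disjoint. So the value is zero. In an $\epsilon$-Nash equilibrium, Player 1 can therefore earn at most $2\epsilon$ against Player 2's strategy $\tau$.

Put $\gamma=\kappa9^{-k}/8$, with $k$ the largest integer for which $2\epsilon<c_m\gamma^4$. Then $k=\Theta(\log(1/\epsilon))$ and $f^\tau$ is $\gamma$-feasible. Its errors at $0$ and $1/2$ are at most $9\gamma/8$, and each of the two maps turns an error $e$ into an error of at most $\gamma+e/9$. Hence
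$$f^\tau(g(0))\le2\gamma,\qquad f^\tau(g(1/2))\ge6\gamma\qquad(g\in\mathcal G_k).$$
These two kinds of points alternate along $[0,1]$.

If $\tau$ is semialgebraic of size $s$, Lemma 2 gives a semialgebraic function within $\gamma$ of $f^\tau$, of size $\mathrm{poly}(s,k)$. The set on which this function exceeds $4\gamma$ has at most $\mathrm{poly}(s,k)$ components, and at least $2^k$. Therefore $s\ge2^{\Omega(k)}$. □

## 5. ALGORITHMS FOR ALIGNED GAMES

In Sections 5.1–5.3, constants depend only on the shape.

### 5.1 Separating the players

Suppose a finite variable with range $O$ is disclosed to Player $i$. Show her an independent uniform element of $O$ instead, and multiply all payoffs by $|O|$ times the indicator that it equals the original variable. Strategy sets and expected payoffs are unchanged. Do this for every finite disclosure, and average out the variables that nobody sees.

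The variables in the common prefix $P$ are now the only ones known to more than one player. We may therefore reorder the schedule, preserving each player's own order, so that everyone sees each of these variables as soon as it is set. Every move has the same information as before, so the law of play is unchanged.

The game becomes a *public phase* with four kinds of steps:

* (a) nature draws a finite variable for one player;
* (b) one player privately sets a finite variable;
* (c) nature draws a real variable, seen by all;
* (d) one player sets a real variable, seen by all.

It ends with a *private phase*, in which each player separately draws and sets her remaining variables. We rescale the payoffs, and $\epsilon$ with them, so that all coefficients lie in $[-1,1]$.

### 5.2 Summaries of continuations

Fix a stage of the public phase, possibly its end. Let $S_i$ be the set of assignments to Player $i$'s finite variables so far. A *context* $\xi=(y,p)$ consists of the public reals $y$ so far and weights $p_i\in[0,1]^{S_i}$ for each player. A *continuation* $\sigma$ specifies each player's remaining moves as a function of $s_i\in S_i$ and her later observations. With $U$ the expected payoff vector, consider
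$$A(\xi,\sigma)=\sum_s\prod_jp_j(s_j)\,U(y,s,\sigma),$$
$$B_{i,s_i}(\xi,\sigma)=\sup_{\tau_i}\sum_{s_{-i}}\prod_{j\ne i}p_j(s_j)\,U_i(y,s,\tau_i,\sigma_{-i}).$$
The *summary* $W=(A,B)$ is bounded and has fixed dimension. The block $B_i$ does not depend on $p_i$. The other coordinates, which we denote by $W_{-i}$, are homogeneous of degree one in $p_i$.

At the start of the private phase, a continuation matters only through its *moments*. For each $i$ and $s_i$, these are the expectations of the monomials in her private reals, up to the degree bound, multiplied by the indicators of her remaining finite variables. Payoffs are multilinear in the players' moments. Each $B_{i,s_i}$ is the value of a one-person problem with polynomial payoff, and is given by backward induction. Hence $W$ is a Lipschitz function of the moments, formed by a fixed number of arithmetic operations, maxima, and integrals.

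At earlier stages we consider continuations whose real moves have finite support, and we define $W$ by the following recursion. Primes refer to the next stage, $i$ is the player concerned, $s\in S_i$, and $\sigma^t$ is the continuation after the real value $t$.

* (a) Put $p_i'(s,o)=p_i(s)/|O|$. Then $W_{-i}=W_{-i}'$, and $B_{i,s}$ is the average of $B'_{i,(s,o)}$ over $o\in O$.
* (b) If $o$ has probability $\pi(s,o)$, put $p_i'(s,o)=p_i(s)\pi(s,o)$. Then $W_{-i}=W_{-i}'$ and $B_{i,s}=\max_oB'_{i,(s,o)}$.
* (c) $W=\int_0^1W'((y,t,p),\sigma^t)\,dt$.
* (d) If $t$ has probability $\pi(s,t)$, let $p^t$ be $p$ with $p_i(s)$ replaced by $p_i(s)\pi(s,t)$. Then
$$W_{-i}=\sum_tW'_{-i}((y,t,p^t),\sigma^t),\qquad B_{i,s}=\sup_{t\in[0,1]}B'_{i,s}((y,t,p),\sigma^t).$$

By induction, this $A$ is the stated expectation, and this $B$ bounds the payoff of every deviation. For grid continuations the bound is exact. Indeed, in step (c), $\sigma^t$ is constant on each cell and the payoff of a fixed deviation is uniformly Lipschitz in $t$. Near-best deviations can thus be chosen piecewise constant in $t$.

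DEFINITION 3. *A continuation $\tilde\sigma$* $\delta$-matches *$\sigma$ at $\xi$ if $\|A(\xi,\tilde\sigma)-A(\xi,\sigma)\|_\infty\le\delta$ and $B(\xi,\tilde\sigma)\le B(\xi,\sigma)+\delta$ coordinatewise. A* $\delta$-net *is a family of continuations $\sigma_\theta$ such that:*

1. *$\theta$ ranges over a bounded semialgebraic set of fixed dimension;*
2. *each move has a fixed number of atoms, whose locations and probabilities are semialgebraic in $\theta$ and the mover's observations;*
3. *at every context, every grid continuation, of any mesh, is $\delta$-matched by some $\sigma_\theta$.*

For a net, $W(\xi,\sigma_\theta)$ is formed from the decision rules by a fixed number of arithmetic operations, compositions, suprema, and integrals. By Section 2.4, we can compute a semialgebraic $\widehat W(\xi,\theta)$ within $\delta$ of it, in time polynomial in the input length, the size of the net, and $\log(1/\delta)$. The same holds at every precision. In particular, all integrands that arise are uniform limits of semialgebraic functions, and hence Borel.

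### 5.3 Constructing nets

LEMMA 6. *From a $\delta$-net for the stage after a step, one can compute an $O(\delta)$-net for the stage before it, in time polynomial in the input length, the size of the net, and $\log(1/\delta)$.*

PROOF. Let $\theta'$ be the parameter of the given net. For step (a), keep this parameter. For step (b), append the probabilities $\pi(s,o)$ to it. In both cases, matching at the next stage gives matching at this one.

*Step (c).* Append to $\theta'$ a bounded nonnegative slack vector, which does not affect play. Let the *label* $w(\xi,t,\theta')$ be $\widehat W'$ with this slack added to its $B$-coordinates. The continuation $\sigma'_{\theta'}$ has $A'$ within $\delta$ of its label, and $B'$ at most $\delta$ above its label. Every summary of a grid continuation is within $O(\delta)$ of some label.

Let $M=\dim W$. For $q\in[-1,1]^M$, select semialgebraically a parameter $\theta'(\xi,q,t)$ that maximizes $q\cdot w$ within $\delta$. Write $w_q(t)$ for its label. For a grid continuation $\sigma$, integration gives
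$$q\cdot W(\xi,\sigma)\le q\cdot\int_0^1w_q+O(\delta)\qquad\text{for all }q .$$
By separation, $W(\xi,\sigma)$ is within $O(\delta)$ of the convex hull of the vectors $\int w_q$. By Carathéodory's theorem, it is within $O(\delta)$ of a convex combination $\sum_{l=0}^M\lambda_l\int w_{q_l}$.

The players have no common random device with which to realize this combination, so we use $t$ itself. A theorem of Stromquist and Woodall [24] implies the following. Given $r$ nonatomic probability measures on $[0,1]$ and $\lambda\in[0,1]$, some union of at most $r$ intervals has measure $\lambda$ under all of them. Apply it to Lebesgue measure and to the measures whose densities are the coordinates of all the $w_{q_l}$, shifted to be positive and normalized. Split off the fraction $\lambda_0$, and repeat on the remainder. This gives a step function $l(t)$, with a fixed number of pieces, such that
$$\int_0^1w_{q_{l(t)}}(t)\,dt=\sum_l\lambda_l\int_0^1w_{q_l}.$$

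The new parameter consists of $\xi$, the vectors $q_l$, and this step function. After seeing $t$, everyone continues with parameter $\theta'(\xi,q_{l(t)},t)$. This $O(\delta)$-matches $\sigma$ at $\xi$.

*Step (d).* Let $\sigma$ be a grid continuation. For each grid point $t$, form the vector
$$\Phi_t=\big(\pi(\cdot,t),\ W'_{-i}((y,t,p^t),\sigma^t)\big).$$
By the conic form of Carathéodory's theorem, $\sum_t\Phi_t=\sum_l\lambda_l\Phi_{t_l}$ for at most $\dim\Phi_t$ distinct points $t_l$ and weights $\lambda_l\ge0$. The numbers $\tilde\pi(s,l)=\lambda_l\pi(s,t_l)$ sum to one for every $s$. By homogeneity, playing these probabilities and continuing with $\sigma^{t_l}$ leaves $W_{-i}$ unchanged. Choose $\theta_l'$ to $\delta$-match $\sigma^{t_l}$ at the resulting context.

It remains to answer the actions that are not played. For a bounded vector $b$, select semialgebraically a parameter $\theta'(\xi,b,t)$ that minimizes
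$$\max_s\big(\widehat B'_{i,s}((y,t,p),\theta')-b_s\big)$$
within $\delta$. Take $b=B_i(\xi,\sigma)$. For every $t$, the continuation $\sigma^t$ has $B'_i\le b$, and some member of the net $\delta$-matches it. The selected member therefore has $B'_i\le b+O(\delta)$. Since $B_i'$ does not depend on $p_i$, the members $\theta_l'$ satisfy the same bound.

The new parameter consists of $\xi$, $b$, $\tilde\pi$, the points $t_l$, and the parameters $\theta_l'$. Everyone continues with $\theta_l'$ after $t_l$, and with $\theta'(\xi,b,t)$ after any other $t$. This $O(\delta)$-matches $\sigma$ at $\xi$.

In each case the new family is defined without reference to $\sigma$, using a fixed number of the operations of Section 2.4. □

PROOF OF THEOREM 3A. Lemma 6 holds, with the same proof, for vector payoffs with $B$ omitted. Regard Player $i$'s private phase as a one-player game, in which all reals are trivially public and the expected payoff is her vector of moments. Start from the trivial net at the end of this game and apply the lemma at each step. We obtain a family that reproduces the moments of every grid strategy within $O(\delta)$.

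Take one copy of this family for each $i$ and $s_i$. Since $W$ is Lipschitz in the moments, their product is an $O(\delta)$-net for the start of the private phase.

Now apply Lemma 6 backward through the public phase. The number of steps is fixed, so in polynomial time we obtain an $O(\delta)$-net for the whole game. By Proposition 1, some grid profile has $B_i-A_i\le\delta$ for all $i$. Some member of the net therefore has $B_i-A_i=O(\delta)$ for all $i$. The grid is used only for this existence claim and is never constructed.

Select a $\theta$ that minimizes $\max_i(\widehat B_i-\widehat A_i)$ within $\delta$, and substitute it into the decision rules by quantifier elimination. The result is a semialgebraic $O(\delta)$-Nash equilibrium, with payoffs within $\delta$ of $\widehat A$. Take $\delta$ to be a small constant multiple of $\epsilon$. □

### 5.4 Approximate integration

It remains to prove Lemma 2. A quadrature rule produces a sum of many algebraic functions, and such a sum can have exponential degree. We therefore first replace each term by rational functions, adapting Newman's approximation of the sign function [19].

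LEMMA 7. *Fix $d$. Given a semialgebraic $f:X\to[-1,1]$ with $X\subseteq\mathbb R^d$, one can compute, in time polynomial in its size and $\log(1/\delta)$, a list of rational functions such that at every $x\in X$ one of them is defined and within $\delta$ of $f(x)$.*

PROOF. Fix $x$. We make several choices depending on $x$, each from a set of polynomial size. The list contains the results of all combinations of choices.

The number $f(x)$ is a root of $P(x,\cdot)\not\equiv0$ for some polynomial $P$ in the formula for $f$. Let $m$ bound its degree. Some $b\in\{2,\dots,m+2\}$ is at distance at least $1/2$ from all its complex roots. The monic polynomial
$$Y^mP(x,b-1/Y)/P(x,b)\tag{5}$$
has roots $\zeta_1,\dots,\zeta_m$ of modulus at most $2$. They include $\zeta_1=1/(b-f(x))\ge1/(m+3)$, so it suffices to approximate $\zeta_1$.

Let $\eta=2^{-\ell}$, with $\ell$ chosen below. By pigeonhole, there is $k\in[m^2]$ such that every pair of roots is either *near*, at distance at most $\eta^{k+1}$, or *far*, at distance more than $\eta^k$.

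Put $\kappa=1/(5m^2)$. There is $\omega=1+\tau\sqrt{-1}$, with $\tau\in\{0,1/m^2,\dots,1\}$, such that $|\operatorname{Re}\omega z|\ge\kappa|z|$ for every difference $z$ of roots. Indeed, if one $z$ excluded two values of $\tau$, then $|\operatorname{Im}z|<2|z|/5$ and $|\operatorname{Re}z|<3|z|/5$, which is impossible.

Let $r=8\ell/\kappa$. With $a$ ranging over the powers of two in $[\eta^k,8]$, define
$$\nu(z)=\prod_a(a+z)^r,\qquad H(z)=\frac{\nu(z)}{\nu(z)+\nu(-z)}.$$
Consider $z=\omega(\zeta_i-\zeta_j)$. For a far pair with $\operatorname{Re}z>0$, every ratio $|a-z|/|a+z|$ is at most one. Some $a$ lies in $[|z|/2,|z|]$, and for it the squared ratio is at most $1-\kappa/4$. Hence $|\nu(-z)/\nu(z)|\le\eta$ and $H(z)=1+O(\eta)$. By symmetry, $H(z)=O(\eta)$ for a far pair with $\operatorname{Re}z<0$. For a near pair, $\nu(\pm z)/\nu(0)=1+O(r\eta)$, so $H(z)=1/2+O(r\eta)$.

Thus $H(z)=h_{ij}+O(r\eta)$ with $h_{ij}\in\{0,\frac12,1\}$. When $2\eta<\kappa$, $h_{ij}$ is a nondecreasing function of $\operatorname{Re}z$. The *ranks* $\rho_i=\sum_jh_{ij}$ of two far roots therefore differ: the sum for the root with larger $\operatorname{Re}\omega\zeta_i$ dominates the other term by term, and strictly at $j=i$.

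Let $Q$ be the polynomial of degree $2m$ that is one at $\rho_1$ and zero on the rest of $\{0,\frac12,\dots,m\}$. Let $\mu$ be the number of roots of rank $\rho_1$. All of them are near $\zeta_1$, so
$$R=\frac1\mu\sum_i\zeta_i\,Q\Big(\sum_jH(\omega(\zeta_i-\zeta_j))\Big)$$
is within $(m+1)^{O(m)}r\eta$ of $\zeta_1$. A polynomially large $\ell$ gives the required accuracy.

Finally, let $C$ be the companion matrix of (5). Let $T$ be the partial trace, over the second factor, of $H(\omega(C\otimes I-I\otimes C))$. Triangularizing $C$ shows that $R=\operatorname{tr}(C\,Q(T))/\mu$. This uses a fixed number of matrix polynomial evaluations and one inversion, all of polynomial size, over rational functions in $d$ variables. So $R$ can be computed as a rational function of $x$ in polynomial time. The estimates above show that the inverted matrix is nonsingular at our $x$. Put $b-1/\operatorname{Re}R$ on the list. □

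It follows that a sum of polynomially many bounded semialgebraic functions can be approximated in polynomial time. For each summand, partition $X$ according to the first accurate member of its list. One cylindrical decomposition, with polynomially many cells, refines all these partitions. On each cell, add the corresponding rational functions.

The next proof controls algebraic functions through the values they omit, a device also used by Binyamini and Novikov [4].

PROOF OF LEMMA 2. Decompose $X$ so that, on each cell, every polynomial in the formula for the graph $Y=g(x,t)$ vanishes identically in $(t,Y)$ either for all $x$ or for none. Let $Q(x,t,Y)$ be the product of $(Y-2)(Y-3)$ and the polynomials of the second kind.

Take the coefficients of $Q$ in $Y$, together with the principal subresultant coefficients of each truncation of $Q$ and its $Y$-derivative. These are polynomials in $(x,t)$. Which of them vanish determines the degree and the number of distinct roots of $Q(x,t,\cdot)$ [3]. For fixed $x$, collect the complex zeros $t$ of those that do not vanish identically in $t$. Let
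$$0=t_0(x)<\dots<t_J(x)=1$$
consist of $0$, $1$, and the real parts of these zeros that lie in $[0,1]$. After a further cylindrical decomposition, these are polynomially many semialgebraic functions of polynomial size.

On the strip $t_j<\operatorname{Re}t<t_{j+1}$, the degree and the number of distinct roots are constant. The distinct roots are therefore holomorphic functions that never meet. As in cylindrical decomposition [6], the polynomials of the formula have constant signs on the real branches and on the bands between them. So $g(x,\cdot)$ coincides with one branch. That branch omits the values $2$ and $3$, which are other branches.

Schottky's theorem gives an absolute constant $C$ with the following property. A holomorphic function on a disc that omits $2$ and $3$, and has modulus at most one at the center, is bounded by $C$ on the concentric disc of half the radius. By Cauchy's estimate,
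$$|\partial_t^\ell g(x,t)|/\ell!\le C(2/\rho)^\ell,$$
where $\rho$ is the distance from $t\in(t_j,t_{j+1})$ to the endpoints.

Consider a subinterval whose length is at most a quarter of its distance to the endpoints. Interpolation at $\ell$ equally spaced points has error at most $C2^{-\ell}$ there. All but a fraction $2^{-\ell}$ of $(t_j,t_{j+1})$ can be partitioned into $O(\ell)$ such subintervals, of geometrically decreasing lengths. Integrating the interpolants gives $O(\ell^2)$ rational nodes $s$ and weights $w_s$, of polynomial bit length and independent of $x$ and $j$, such that
$$\int_0^1g(x,t)\,dt=\sum_{j,s}(t_{j+1}-t_j)\,w_s\,g\big(x,t_j+s(t_{j+1}-t_j)\big)+O(2^{-\ell}).$$
Take $\ell=O(\log(1/\delta))$. After rescaling its terms, approximate the sum as described above. □

## 6. APPLICATIONS

Alignment can be read directly from the rules of a game. We give three examples, two of them from the domains discussed in [13].

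*Jamming.* Suppose a transmitter and a jammer choose real power levels simultaneously for a fixed number of rounds. If they see each other's levels after a round, their lists begin $(x,y)$ and $(y,x)$, and the pattern is crossed. If each instead receives a private noisy measurement with a polynomial density, no real variable is shared, and Theorem 3A applies. Noise thus moves the class of games from EXP-complete to polynomial time.

*Signaling.* A sender with a real type and a real message has the list $(x,y)$, while the receiver has $(y)$. This pattern is crossed. It becomes aligned if either the type or the message is finite.

*Betting.* With a finite deck and a bounded number of public raises, each expressed as a fraction of the remaining stack, payoffs are polynomial and the pattern is aligned. The same holds with private real hands, polynomial showdown probabilities, and finitely many bet sizes. Combining real hands with real bets gives a crossed pattern.

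## 7. DIFFERENCES TO PRACTICE

Our results describe the dependence on accuracy for a fixed shape. The exponent in Theorem 3A grows very quickly with the shape, and we do not propose the algorithm for large games. It does show that finite action menus are the wrong representation at high accuracy. For example, suppose a player sees a uniform $t$, plays $a$, and receives $-(a-t)^2$. This game is aligned, yet every menu of $k$ actions loses at least $1/(12k^2)$.

Theorem 3B is a worst-case statement over the finite moves and payoffs compatible with a pattern. It does not say that a particular poker or jamming model is hard. It says that a method which substantially improves on grids for such a model must use more than the order of observations and the polynomial form of the payoffs.

## 8. CONCLUSIONS

We classified the two-player patterns of continuous moves. For aligned patterns, polynomial games have equilibria that can be found and written down in time polynomial in the number of digits required. For every crossed pattern, approximating the value is EXP-complete, the exact value is undecidable, and the size of the uniform discretization is optimal up to a polynomial among semialgebraic strategies.

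The algorithm applies to any number of players, but we have classified only the two-player patterns. The classification for three or more players remains open, as does the best dependence of the algorithm on the size of the tree.
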